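\documentclass[sigconf,nonacm]{acmart}
\newcommand{\mon}{\mathsf{mon}}
\newcommand{\entw}{\mathsf{entw}}
\newcommand{\ghw}{\mathsf{ghw}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\F}{\mathbb{F}}

\title{The Monotone Complexity of Conjunctive Queries with Degree 3 is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tractable classes of conjunctive queries with degree 2 can be described by forbidden hypergraph dilutions. We study whether forbidden substructures can also describe the exact exponent of a query, measured either by the size of monotone circuits for its lineage or by entropic width. For degree 2 they can: every threshold is characterised by finitely many forbidden dilutions and can be tested in polynomial time. Our main result is that this ends at degree 3. There is a fixed integer $c$ for which it is undecidable whether a degree 3 query of unrestricted arity has exponent below $c$, even for queries of bounded generalised hypertree width. Hence no recursively enumerable family of forbidden substructures describes this threshold, under any decidable notion of containment. Without a bound on the degree, every rational threshold above 1 is undecidable. The results use no complexity assumption.
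\end{abstract}

\begin{document}
\maketitle

\section{Introduction}
Much of what is known about the complexity of conjunctive queries (CQs) has the following form: a query is easy unless it contains one of a few hard patterns. For bounded arity the patterns are grid minors~\cite{Grohe}. For unbounded arity, Lanzinger~\cite{L22} asked which notion of substructure should replace minors, and how it relates to width parameters. He introduced \emph{hypergraph dilutions} and showed that they characterise tractability for classes of degree 2, where each variable occurs in at most two atoms. The characterisation by generalised hypertree width ($\ghw$) has since been extended to every bounded degree~\cite{L26}. At the level of tractable classes, degree 2 is therefore not special.

For a single query, the relevant quantity is the exponent $a$ in a cost of $N^a$ on databases with $N$ tuples. For unrestricted algorithms no exponent above 1 can currently be proved. For monotone computation there is an unconditional theory. Dynamic programming over tree decompositions, including its data-dependent refinements~\cite{Marx,ANS}, yields monotone circuits for the \emph{lineage} of the query, the Boolean function that says on which subsets of the database the query holds. We write $\mon(H)$ for the optimal exponent of such circuits for the query with hypergraph $H$. It is at most the \emph{entropic width} $\entw(H)$, which is the optimal exponent of circuits over the tropical semiring~\cite{FKZ24}.

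Neither parameter increases under dilution. This leads to two questions.
\emph{
\begin{enumerate}
\item Can the queries with exponent below a given $c$ be described by forbidden substructures?
\item Does the answer depend on the degree?
\end{enumerate}
}

\paragraph{Contributions}
We answer both questions, and the answer singles out degree 2. The following holds for $\mon$ and for $\entw$.
\begin{center}
\parbox{0.9\columnwidth}{\emph{For degree 2 and every $c$, the queries with exponent below $c$ can be recognised in polynomial time. For degree 3 there is an integer $c$ for which no algorithm recognises them.}}
\end{center}
In more detail, we show the following.
\begin{enumerate}
\item For degree 2, every real threshold $c>1$ has a finite set of forbidden dilutions (Theorem~\ref{thm:two}). This is a short and non-constructive consequence of the Graph Minor Theorem and the duality in~\cite{L22}.
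\item For degree 3, one fixed threshold is undecidable, even on hypergraphs of bounded $\ghw$ (Theorem~\ref{thm:main}). This is our main result. It rules out every recursively enumerable set of obstructions under every decidable containment relation.
\item For unbounded degree, every rational threshold $c>1$ is undecidable (Theorem~\ref{thm:all}). In particular, the queries with monotone circuits of size $O(N^{2-\varepsilon})$, for some $\varepsilon>0$, have no effective classification.
\end{enumerate}
The queries in (2) and (3) have unbounded arity. These two results concern monotone circuits and entropic width; we make no corresponding claim about unrestricted running time.

\paragraph{Related Work}
Entropic width goes back to Abo Khamis, Ngo and Suciu~\cite{ANS}. Fan, Koutris and Zhao related it to circuits~\cite{FKZ24} and developed clique embeddings as a method for lower bounds~\cite{FKZ23}. Our lower bound is a coded version of such an embedding. Lanzinger, Merkl and Suciu~\cite{LMS} study separations between entropic width and neighbouring parameters. Answering a question of Joglekar and R\'e~\cite{JR}, Bringmann and Gorbachev~\cite{BG} describe the subquadratic \emph{graph} patterns by three forbidden induced minors, for listing and related problems and under fine-grained hypotheses.

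Several problems about entropy are known to be undecidable, starting with work of Li~\cite{Li} and of K\"uhne and Yashfe~\cite{KY}; see~\cite{Bag,Universal} for recent developments. Closest to us is Yashfe's theorem~\cite{Yashfe} that membership in the almost entropic cone is undecidable. Section~\ref{sec:config} adapts three ideas from~\cite{KY,Yashfe}: encoding a group by a partial Dowling geometry, realising it through a sofic approximation, and recovering the group from a Desargues-type theorem.

Those results allow many entropies to be prescribed. A hypergraph only says that every edge has entropy at most 1. With a fixed threshold and degree 3, all other conditions have to be enforced through separators of bounded cover number, using each variable three times. This is the main work of the paper.

\paragraph{Structure}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:two} treats degree 2 and Section~\ref{sec:three} proves the main result. Section~\ref{sec:all} turns to arbitrary thresholds, and Section~\ref{sec:conc} lists open problems. Routine proofs are in the appendix.

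\section{Preliminaries}
\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$.

\paragraph{Graphs \& Hypergraphs}
Hypergraphs are finite and every vertex lies in an edge. Empty edges are ignored, and vertices are also called \emph{variables}. A hypergraph has \emph{degree $d$} if no vertex lies in more than $d$ edges. A \emph{dilution}~\cite{L22} of $H$ is obtained, up to isomorphism, by repeating three operations: deleting a vertex, deleting an edge properly contained in another, and \emph{merging} on a vertex $v$. Merging replaces the edges containing $v$ by their union without $v$. The \emph{dual} $F^d$ of a graph $F$ has the edges of $F$ as vertices and the stars of $F$ as edges.

\paragraph{Width Parameters}
A function $h\colon 2^V\to\mathbb{R}$ is \emph{almost entropic} if it is a limit of joint entropy functions of finite random variables indexed by $V$. Such functions are monotone and submodular, and they form a closed convex cone~\cite{Yeung}. Write $h(A\mid B)=h(A\cup B)-h(B)$. By convexity, $h(\,\cdot\mid B)$ is again almost entropic.

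Let $\cl(A)=\{v : h(v\mid A)=0\}$. Submodularity gives
\begin{equation}
\label{eq:meet}
Q\subseteq\cl(A)\cap\cl(B)\ \Rightarrow\ h(Q)\le h(A)+h(B)-h(A\cup B).
\end{equation}
Two variables are \emph{equivalent} if they have the same closure. Sets are \emph{independent} if the value of their union is the sum of their values. Independence is preserved when the sets are shrunk.

A \emph{tree decomposition} of $H$ is a tree of \emph{bags} $B\subseteq V(H)$ in which every edge lies in a bag and the bags containing any given vertex form a subtree. We have $\ghw(H)\le k$ if there is one whose bags are each covered by $k$ edges. Call $h$ \emph{admissible} for $H$ if it is almost entropic and $h(e)\le1$ for all edges $e$. The \emph{entropic width} is
\[
\entw(H)=\max_{h\text{ admissible}}\ \min_{\text{tree decompositions}}\ \max_{\text{bags }B}h(B).
\]
The maximum is attained, since the admissible functions form a compact set and there are finitely many sets of bags.

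\paragraph{Conjunctive Queries}
We identify $H$ with the self-join free Boolean CQ that has one atom per edge. A database $D$ consists of a relation $D_e$ for every edge $e$, and $\|D\|$ is its number of tuples. A \emph{solution} is an assignment $s$ to $V(H)$ whose restriction $s[e]$ lies in $D_e$ for all $e$.

The \emph{lineage} has one Boolean input per tuple of $D$. It is true if the tuples set to true form a database with a solution. The \emph{monotone exponent} $\mon(H)$ is the infimum of all $a\ge1$ such that the lineage on every $D$ has a circuit of $O(\|D\|^a)$ binary AND and OR gates. The circuit may depend on $D$. If $H$ has no vertices, both parameters are set to 1.

We use three known facts. The appendix recalls the arguments for the first and the third.

\begin{proposition}[\cite{ANS,FKZ24}]
\label{prop:upper}
$\mon(H)\le\entw(H)$.
\end{proposition}

\begin{proposition}[Alon and Boppana~\cite{AB}]
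\label{prop:ab}
For fixed $k\ge3$, monotone circuits that detect a $k$-clique in an $n$-vertex graph have $\Omega((n/\log n)^k)$ gates.
\end{proposition}

\begin{proposition}[\cite{MMRV}, see {\cite[Theorem 15]{Yashfe}}]
\label{prop:lines}
Let $h$ be almost entropic. Let $A,B,C$ be sets of value 2 whose pairwise unions have value 3 and whose union has value 4. Then $h$ has an almost entropic extension by a variable $z$ with $h(z)=1$ and $z\in\cl(A)\cap\cl(B)\cap\cl(C)$.
\end{proposition}

\section{Finite Obstructions for Degree 2}
\label{sec:two}
Throughout this section, $\mu$ is either $\mon$ or $\entw$. Let $I(H)$ be the graph on $E(H)$ in which two edges are adjacent if they intersect. The next lemma is proved in the appendix, using the reduction of~\cite{L22}.

\begin{lemma}
\label{lem:dil}
If $H'$ is a dilution of $H$, then $\mu(H')\le\mu(H)$. If $H$ has degree 2, then $\mu(H)\le\mu(I(H)^d)$.
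\end{lemma}

\begin{theorem}
\label{thm:two}
For every real $c>1$ there is a finite set $\mathcal F$ such that a degree 2 hypergraph $H$ has $\mu(H)<c$ if and only if no member of $\mathcal F$ is a dilution of $H$. For fixed $c$ this can be tested in polynomial time.
\end{theorem}
\begin{proof}
Consider the graphs $I(H)$, where $H$ has degree 2 and $\mu(H)\ge c$. By the Graph Minor Theorem~\cite{RS20}, finitely many of them, say $F_1,\dots,F_m$, are minor-minimal up to isomorphism. Lemma~\ref{lem:dil} gives $\mu(F_i^d)\ge c$. Let $\mathcal F=\{F_1^d,\dots,F_m^d\}$.

If $\mu(H)\ge c$, then some $F_i$ is a minor of $I(H)$.

If $F_i$ is a minor of $I(H)$, then $H$ dilutes to $F_i^d$, as in~\cite{L22}. Indeed, fix a spanning tree of each branch set, and one edge of $I(H)$ for each edge of $F_i$. Keep one variable of $H$ for each of these graph edges and delete all others. Then merge on the variables of the spanning trees.

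If $H$ dilutes to $F_i^d$, then $\mu(H)\ge c$ by Lemma~\ref{lem:dil}. So the three conditions are equivalent. Fixed minors can be tested in polynomial time~\cite{RS13}.
\end{proof}

\section{Undecidability for Degree 3 CQs}
\label{sec:three}

\begin{theorem}
\label{thm:main}
There are integers $c$ and $b$ such that, for $\mu\in\{\mon,\entw\}$, it is undecidable whether a degree 3 hypergraph $H$ with $\ghw(H)\le b$ satisfies $\mu(H)<c$. The set of such hypergraphs with $\mu(H)\ge c$ is not recursively enumerable.
\end{theorem}

We turn a word $w$ in a fixed group into a configuration of points and lines, then into a network of degree 3, and finally into a query $H_w$. A \emph{constant} is a number that does not depend on $w$.

\subsection{From Words to Configurations}
\label{sec:config}
A group is \emph{sofic} if, for every finite subset $E$ and every $\eta>0$, there is a map $\rho$ from the group to the permutations of some $[d]$ with the following properties. We have $\rho(1)=\mathrm{id}$. For $g,g'\in E$, the permutations $\rho(g)\rho(g')$ and $\rho(gg')$ differ on at most $\eta d$ points. For $g\in E\setminus\{1\}$, the permutation $\rho(g)$ fixes at most $\eta d$ points.

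Kharlampovich~\cite{Kh} constructed a finitely presented solvable group $\Gamma_0$ with undecidable word problem. Solvable groups and free products of sofic groups are sofic~\cite{ES}, so $\Gamma=\Gamma_0*\langle t\rangle$ is sofic. For $g\in\Gamma_0$, the commutator $gtg^{-1}t^{-1}$ is trivial if $g=1$ and has infinite order otherwise.

Fix a finite presentation of $\Gamma$ whose generating set $S$ contains a symbol $1$ and is closed under a formal inverse. By adding generators, we may assume that the relations are $ab=c$ for the triples $(a,b,c)$ in a set $R\subseteq S^3$. We may also assume that $R$ contains $(a,1,a)$, $(1,a,a)$ and $(a,a^{-1},1)$ for all $a\in S$.

Let $w=s_1\cdots s_m$ be a word over $S$, padded with $1$'s so that $T=m+3\ge4$ is a power of two. Let $w_0$ be the symbol $1$ and let $w_1,\dots,w_m$ be new symbols, which stand for the prefixes of $w$. Write
\[
\Delta_i(a,b,c)=\{(i,i+1,a),\ (i+1,i+2,b),\ (i,i+2,c)\}.
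\]
The \emph{triangles} are $\Delta_0(1,1,1)$ and, for every $i\in[m]$,
\[
\Delta_i(w_{i-1},s_i,w_i),\quad \Delta_i(1,w_i,w_i),\quad \Delta_i(a,b,c)\ \text{ for }(a,b,c)\in R.
\]
A member $(i,j,a)$ of a triangle is an \emph{arc} with \emph{ends} $i,j$ and \emph{label} $a$.

\begin{definition}
The \emph{configuration} $\mathcal C_w$ has as \emph{points} the arcs and further elements $x_0,\dots,x_{T-1}$. Its \emph{lines} are the triangles and the sets $\{x_i,x_j,e\}$ for all arcs $e=(i,j,a)$. Its \emph{bases} are the following sets of $T$ points.
\begin{enumerate}
\item The standard basis $\{x_0,\dots,x_{T-1}\}$.
\item One exchange basis per colour. Here we colour the pairs $(e,i)$, with $e$ an arc and $i$ an end of $e$, so that the arcs of two pairs of equal colour have no common end. The basis for a colour replaces $x_i$ by $e$ for all its pairs $(e,i)$.
\item The test basis, which replaces $x_{m+1}$ and $x_{m+2}$ by the arcs $(m+1,m+2,1)$ and $(m+1,m+2,w_m)$.
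\end{enumerate}
We call $\mathcal C_w$ \emph{feasible} if some almost entropic function is at most 1 on every point, at most 2 on every line, and at least $T$ on every basis.
\end{definition}

Each index is an end of boundedly many arcs. So a greedy colouring uses a constant number of colours, some possibly empty. Thus the number of bases is a constant, and every point lies in a basis.

\begin{lemma}
\label{lem:sound}
If $w=1$ in $\Gamma$, then $\mathcal C_w$ is not feasible.
\end{lemma}
\begin{proof}
Suppose that $h$ witnesses feasibility. Every point then has value 1, and the points of a basis are independent. Say that a variable $p$ is \emph{between} $i$ and $j$ if $h(p)=1$ and
\[
h(p,x_i)=h(p,x_j)=h(p,x_i,x_j)=2.
\]
By the exchange bases, every arc is between its ends.

Let $i,j,k$ be distinct, let $p$ be between $i$ and $j$, and let $q$ be between $j$ and $k$. Adding any one of $x_i,x_j,x_k$ to $\{p,q\}$ gives a set with closure $\cl(x_i,x_j,x_k)$. Hence $h(p,q)=2$, and each of these three points is independent of $\{p,q\}$. By~\eqref{eq:meet},
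\begin{equation}
\label{eq:unique}
h(Q)\le1\quad\text{for all finite } Q\subseteq\cl(p,q)\cap\cl(x_i,x_k).
\end{equation}

Call an arc or triangle \emph{inner} if it does not involve the index 0. Let $e$ be an inner arc with ends $i,j$, in either order. Let $p$ be between $0$ and $i$, and $q$ between $0$ and $j$. We say that $e$ \emph{carries} $p$ to $q$ if $h(p,q,e)=2$. By~\eqref{eq:unique}, $e$ and $p$ determine $q$ up to equivalence.

\emph{Moving across a triangle.}
Suppose that $e$ carries $p$ to $q$, and let $\{e,f,g\}$ be an inner triangle in which $f$ has ends $j,k$ and $g$ has ends $i,k$. Put $A=\{x_0,x_k\}$, $B=\{p,g\}$ and $C=\{q,f\}$. These sets have value 2, and $h(A\cup B)=h(A\cup C)=3$. The set $B\cup C$ lies in $\cl(p,e,g)$, and together with $x_0$ it has closure $\cl(x_0,x_i,x_j,x_k)$. So $h(B\cup C)=3$ and $h(A\cup B\cup C)=4$.

Proposition~\ref{prop:lines} now provides a variable $z$. It is between $0$ and $k$, because each of $x_0$ and $x_k$ is independent of $B$. Moreover, $g$ carries $p$ to $z$ and $f$ carries $q$ to $z$. After countably many extensions, we may assume that such a $z$ exists for all choices of $p$, $q$ and the triangle.

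\emph{Arcs act as bijections.}
Call two inner arcs with a common end $j$ \emph{adjacent at $j$} if they lie in a common inner triangle. We claim that this relation connects all inner arcs with end $j$.
\begin{itemize}
\item Those labelled $1$ are connected by the triangles $\Delta_i(1,1,1)$.
\item An arc labelled $a\in S$ is adjacent at both ends to arcs labelled $1$, by the triples required to be in $R$.
\item For $i\in[m]$, the arc $(i,i+2,w_i)$ is adjacent to $(i,i+1,1)$ at $i$ and to $(i+1,i+2,s_i)$ at $i+2$. The arc $(i+1,i+2,w_i)$ is adjacent to $(i,i+1,1)$ at $i+1$ and to $(i,i+2,w_i)$ at $i+2$.
\end{itemize}
Let $\Lambda_j$ consist of the equivalence classes of variables between $0$ and $j$ that are carried by some inner arc with end $j$. By the claim and the previous step, they are carried by all such arcs. Thus every inner arc $(i,j,a)$ defines a bijection $\Lambda_j\to\Lambda_i$. In an inner triangle $\Delta_i(a,b,c)$, the bijections of the first two arcs compose to that of the third. The sets $\Lambda_j$ are non-empty, since $(1,2,1)$ carries $(0,1,1)$ to $(0,2,1)$.

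\emph{Recovering the group.}
Identify all $\Lambda_j$ along the arcs $(i,i+1,1)$. By the triples $(a,1,a)$ and $(1,a,a)$, all inner arcs labelled $a\in S$ induce the same permutation $\varphi(a)$. These permutations satisfy the relations in $R$, so $\varphi$ extends to a homomorphism on $\Gamma$. By induction, $(i+1,i+2,w_i)$ induces $\varphi(s_1\cdots s_i)$.

Since $w=1$, the two arcs of the test basis carry some $p$ to the same $q$. Both arcs therefore lie in $\cl(p,q)\cap\cl(x_{m+1},x_{m+2})$. By~\eqref{eq:unique} their joint value is at most 1, which contradicts their independence.
\end{proof}

The \emph{support} of $x_i$ is $\{i\}$, that of an arc is its set of ends, and that of a line is the union of the supports of its points.

\begin{lemma}
\label{lem:linear}
Let $w$ have infinite order and let $\delta>0$. There is a $d$ such that, over every field $\F$, the points can be interpreted as linear maps $(\F^d)^T\to\F^d$ with the following properties.
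\begin{enumerate}
\item Each point has rank $d$ and depends only on the coordinates in its support.
\item The joint rank of each line is between $2d$ and $(2+\delta)d$.
\item There is a subspace of dimension at least $(T-\delta)d$ on which every basis is jointly injective.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a sufficiently accurate sofic approximation $\rho$ and view permutations as matrices. Interpret $x_i$ as the $i$-th coordinate and $(i,j,a)$ as $x_i-\rho(a)x_j$. Property (1) is clear, and so is (2) for lines that are not triangles. The arcs $e,f,g$ of $\Delta_i(a,b,c)$ satisfy
\[
e+\rho(a)f-g=(\rho(c)-\rho(a)\rho(b))\,x_{i+2}.
\]
The right side has rank at most $\delta d$, and $e,f$ have joint rank $2d$. This gives (2).

The standard and exchange bases are injective. The kernel of the test basis is isomorphic to the fixed space of $\rho(w)$, whose dimension is the number of cycles of $\rho(w)$. Since $w$ has infinite order, we can require that at most $\delta d/2$ points lie on cycles of length at most $2/\delta$. There are then at most $\delta d$ cycles, and a complement of the kernel satisfies (3).
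\end{proof}

\subsection{From Configurations to Degree 3 Networks}
\label{sec:net}
A point should take up only a $1/T$ fraction of the entropy allowed in an edge. We arrange this by forcing a fraction $1-1/T$ of unrelated information to pass through the edge. The difficulty is to prevent that information from taking a detour through the configuration itself.

Call the points and lines \emph{nodes}. The \emph{position} of a node is the least element of its support. Each position has boundedly many nodes. We can therefore partition the nodes into a constant number $r\ge2$ of possibly empty \emph{classes}, such that
\begin{itemize}
\item each class consists only of points or only of lines, and
\item positions within a class differ by at least 3.
\end{itemize}
Put $\varepsilon_\alpha=2/T$ if $\alpha\in[r]$ is a non-empty class of lines, and $\varepsilon_\alpha=1/T$ otherwise. Supports within a class are disjoint, so class $\alpha$ has at most $1/\varepsilon_\alpha$ nodes. Note that the positions of a line and of a point on it differ by at most 2.

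\begin{definition}
Let $J\ge1$. A \emph{calibrator} of \emph{precision} $2^{-J}$ and \emph{length} $L\ge0$ has variables $u_j,z_j,u'_j,z'_j$ for $0\le j\le J+1$, called \emph{stage} $j$. It has further variables $t_1,\dots,t_L$, and we put $t_0=z_{J+1}$. Its edges are
\begin{enumerate}
\item for $0\le j\le J+1$, the \emph{gates}
\[
\{u_{j-2},z'_{j-2},u_j,z_j\}\quad\text{and}\quad\{u'_{j-2},z_{j-2},u'_j,z'_j\},
\]
where variables with negative index are omitted;
\item for $1\le j\le J+1$, the \emph{halving edge} $\{z_{j-1},u_j,u'_j\}$;
\item for $i\in[L]$, the $i$-th \emph{track edge} $\{t_{i-1},t_i\}$.
\end{enumerate}
The four gates with $j\le1$ are the \emph{entries}. The four \emph{exit pairs} are
\[
\{u_J,z'_J\},\quad\{u'_J,z_J\},\quad\{u'_{J+1},z'_{J+1}\},\quad\{u_{J+1},t_L\}.
\]
\end{definition}

We now define the network $G_w$. Its set $\mathcal T$ of \emph{terminals} consists of one terminal per class, one per pair $(B,j)$ with $B$ a basis and $j\in[\beta]$, and an extra terminal $0$. Here $\beta$ is a constant bounding the number of lines through a point. So $|\mathcal T|$ is a constant.

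Each terminal $\tau$ has an edge $P_\tau$, its \emph{hub}, and $r$ calibrators. There are also $4r$ \emph{centre edges}, indexed by $[r]\times[4]$. Centre edge $(i,j)$ is the union, over all terminals, of the $j$-th exit pair of the $i$-th calibrator. The hubs and track edges are filled as follows.

\begin{enumerate}
\item \emph{Terminal $\alpha$, for a class $\alpha$.} Let $L=1/\varepsilon_\alpha$. The hub consists of new variables $o_{\alpha,1},\dots,o_{\alpha,L}$. The first two calibrators have precision $\varepsilon_\alpha$ and length $L$. Add $o_{\alpha,i}$ to the $i$-th track edge of both. Add a new variable $y_{\alpha,i}$ to the $i$-th track edge of the second.

\item \emph{Terminal $0$.} The hub is the set $X$ of all $y_{\alpha,i}$. Calibrator number $\alpha$ has precision $\varepsilon_\alpha$ and one track edge $e_\nu$ for each node $\nu$ of class $\alpha$, in order of position. Add $y_{\alpha,i}$ to its $i$-th track edge.

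\item \emph{Terminal $(B,j)$.} For each point $p$, fix a list $\ell_1(p),\dots,\ell_\beta(p)$ of all lines through $p$, with repetitions. The hub consists of one new variable for each $p\in B$, called a \emph{link}. Add this link to $e_p$ and to $e_{\ell_j(p)}$.
\end{enumerate}
All remaining calibrators have precision $1/2$ and length 0. Every variable lies in at most three edges.

The \emph{terminal edges} of $\tau$ are its hub and the entries of its calibrators. There are $\kappa=4r+1$ of them. A \emph{region} of $\tau$ is a set of edges that contains all terminal edges of $\tau$ and no other terminal edge. Its \emph{boundary} is the set of variables that lie both in an edge inside the region and in an edge outside it.

\begin{lemma}
\label{lem:net}
Suppose that $h$ is admissible for $G_w$ and is at least $\kappa$ on the boundary of every region. Then $\mathcal C_w$ is feasible.
\end{lemma}
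\begin{proof}
Every region that we use consists of a hub $P_\tau$ and an initial part of each calibrator of $\tau$. If the part consists of the gates and halving edges with index at most $j$, where $1\le j\le J+1$, then it contributes only variables of stages $j-1$ and $j$ to the boundary. We call the union of these two stages \emph{section} $j$. The default choice is the last section, $j=J+1$. When we \emph{advance} a calibrator by $i$, we also include its first $i$ track edges.

\emph{Step 1: calibration.}
A section splits into four pairs of the form $\{u_j,z_j\}$ or $\{u'_j,z'_j\}$, each contained in a gate. For any choice of sections, the boundary is covered by $P_\tau$ and $4r$ such pairs. Its value is at least $4r+1$. Hence the hub and all these pairs have value exactly 1 and are independent.

Let $1\le j\le J$. The variables $u_j$ and $z'_j$ are independent and share an edge, so
\[
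h(u_j)\le1-h(z'_j)\le h(u'_j).
\]
For $1\le j\le J+1$, the three variables of the halving edge are independent, so
\[
h(u_j)+h(u'_j)\le1-h(z_{j-1})\le h(u_{j-1}).
\]
Thus $h(u_j)\le2^{-j}$ for $j\le J$, and $h(u_{J+1})\le2^{-J}$. Let $W$ be the last section without $t_0$. If the precision is $\varepsilon$, we obtain
\begin{equation}
\label{eq:W}
h(W)\le3+\varepsilon .
\end{equation}
A calibrator advanced by $i$ contributes to the boundary at most $W$, $t_i$, and the variables added to its first $i$ track edges.

We record one consequence. Consider the $i$-th track edge $e$ of a calibrator of $\tau$ with precision $\varepsilon$. Suppose that all variables added to its earlier track edges lie in $\cl(P_\tau)$. Advancing it by $i-1$ gives
\[
\kappa\le h(P_\tau\cup\{t_{i-1}\})+(3+\varepsilon)+4(r-1).
\]
Since $h(P_\tau)=1$ and $h(e)\le1$, it follows that
\begin{equation}
\label{eq:load}
h(t_{i-1}\mid P_\tau)\ge1-\varepsilon
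\quad\text{and}\quad
h(e\cap\cl(P_\tau))\le\varepsilon .
\end{equation}

\emph{Step 2: lower bounds on prefixes.}
Consider terminal $\alpha$ and drop the index $\alpha$. Applying~\eqref{eq:load} to the first calibrator gives $h(o_i)\le\varepsilon$ for all $i$. We claim that
\begin{equation}
\label{eq:prefix}
h(y_1,\dots,y_i)\ge i\varepsilon\qquad\text{for all }i\le L=1/\varepsilon .
\end{equation}
Advance the first calibrator by $L$ and the second by $i$. Now $o_1,\dots,o_i$ are no longer on the boundary. The boundary is contained in the union of
\begin{itemize}
\item the exit pairs of the first calibrator and the last sections of calibrators $3,\dots,r$, of total value at most $4(r-1)$;
\item $W$ and $t_i$ of the second calibrator;
\item $o_{i+1},\dots,o_L$ and $y_1,\dots,y_i$.
\end{itemize}
If $i<L$, then $t_i$ and $o_{i+1}$ share an edge. Therefore
\[
\kappa\le4(r-1)+(3+\varepsilon)+1+(L-i-1)\varepsilon+h(y_1,\dots,y_i),
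\]
which is~\eqref{eq:prefix}. If $i=L$, then $W\cup\{t_L\}$ is the union of the exit pairs and has value at most 4. This gives $h(y_1,\dots,y_L)\ge1$.

\emph{Step 3: no detours.}
Consider terminal $0$, and let $Z_\alpha$ be the variable $t_0$ of its calibrator $\alpha$. By Step 1, $X,Z_1,\dots,Z_r$ are independent. We show by induction on position that the $i$-th node $\nu$ of class $\alpha$ satisfies
\begin{equation}
\label{eq:ind}
h(e_\nu\cap\cl(X))\le\varepsilon_\alpha
\quad\text{and}\quad
e_\nu\subseteq\cl(X\cup\{Z_\alpha\}).
\end{equation}

First, a link $v$ whose two nodes satisfy~\eqref{eq:ind} lies in $\cl(X)$. Its nodes are a point and a line, so their classes $\alpha,\alpha'$ differ. By~\eqref{eq:meet} and independence,
\[
h(X,v)\le h(X,Z_\alpha)+h(X,Z_{\alpha'})-h(X,Z_\alpha,Z_{\alpha'})=h(X).
\]

Now let $\nu$ have position $\pi$. The earlier nodes of its class have position at most $\pi-3$. So both nodes of every link on their edges have position at most $\pi-1$. By induction these links lie in $\cl(X)$, and~\eqref{eq:load} applies to $e_\nu$. This proves the first part of~\eqref{eq:ind}.

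By induction we also have $h(y_{\alpha,j})\le\varepsilon_\alpha$ for $j<i$. So~\eqref{eq:prefix} yields $h(y_{\alpha,i})\ge\varepsilon_\alpha$. Together with~\eqref{eq:load},
\[
h(y_{\alpha,i},t_{i-1})\ge h(y_{\alpha,i})+h(t_{i-1}\mid X)\ge1\ge h(e_\nu).
\]
Hence $e_\nu\subseteq\cl(y_{\alpha,i},t_{i-1})$. The variable $t_{i-1}$ is $Z_\alpha$ or belongs to the previous track edge. In both cases it lies in $\cl(X\cup\{Z_\alpha\})$, which completes the induction.

\emph{Step 4: reading off the configuration.}
All links lie in $\cl(X)$. By~\eqref{eq:ind}, the links in $e_p$ have joint value at most $1/T$ for a point $p$, and those in $e_\ell$ have joint value at most $2/T$ for a line $\ell$. Each hub $P_{(B,j)}$ consists of $T$ links and has value 1. So every link has value exactly $1/T$, and all links in $e_p$ are equivalent.

Represent $p$ by any one of them. Whenever $p\in\ell$, some link lies in both $e_p$ and $e_\ell$. Hence $T\cdot h$ witnesses feasibility.
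\end{proof}

\subsection{From Networks to Exponents}
The network $G_w$ has a tree decomposition whose bags are covered by $\gamma=|\mathcal T|+4r+12$ edges. To see this, put all hubs and centre edges into every bag. Then traverse the calibrators one by one, taking three consecutive stages at a time and afterwards the pairs $\{t_{i-1},t_i\}$.

Define the constants
\[
M=\gamma+(|\mathcal T|+1)\kappa,\qquad K=|\mathcal T|\,M,\qquad c=K+\kappa .
\]
To obtain $H_w$, add to $G_w$ a group of $M$ initially empty \emph{outer edges} for each terminal. A \emph{checker} for two edges $e,f$ is a new edge $\{v,v'\}$ on two new variables, where $v$ is also added to $e$ and $v'$ to $f$. We add four checkers for
\begin{itemize}
\item every two outer edges,
\item every terminal edge of $\tau$ and every outer edge in the group of $\tau$, for all $\tau\in\mathcal T$, and
\item every two terminal edges of terminal $0$.
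\end{itemize}
The hypergraph $H_w$ has degree 3. Adding all outer and terminal edges to every bag above shows that $\ghw(H_w)\le b$ for a constant $b$.

\begin{lemma}
\label{lem:easy}
If $w=1$ in $\Gamma$, then $\entw(H_w)<c$.
\end{lemma}
\begin{proof}
Let $h$ attain the maximum in the definition of $\entw(H_w)$. By Lemmas~\ref{lem:sound} and~\ref{lem:net}, some terminal $\tau$ has a region in $G_w$ whose boundary $Q$ satisfies $h(Q)<\kappa$. Let $Y$ be the union of all outer edges, and $Y_\tau$ the union of those in the group of $\tau$.

Take two copies of the decomposition of $G_w$. Restrict the first to the variables of the edges inside the region. Add to all its bags $Q$, $Y_\tau$, and the terminal edges of $\tau$ including their checker variables. Restrict the second to the variables of the edges outside the region. Add to all its bags $Q$, $Y\setminus Y_\tau$, and all other terminal edges.

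The two trees share only the variables of $Q$. Joining both to a new bag $Y\cup Q$ therefore gives a tree decomposition of $H_w$. The new bag has value less than $K+\kappa$. Since $M\le K-M$, every other bag has value at most
\[
\gamma+\kappa+|\mathcal T|\kappa+(K-M)=K.\qedhere
\]
\end{proof}

For the lower bound, a \emph{$(k,n)$-encoding} of a hypergraph is a database with a bijection between $[n]^k$ and its solutions, such that any two coordinates in $[n]^k$ are determined by the restriction of the solution to some fixed edge. We call the $k$ coordinates \emph{blocks}.

\begin{lemma}
\label{lem:enc}
Let $k\ge3$ and $\lambda<k$. If $H$ has $(k,n)$-encodings with relations of size at most $n^\lambda$ for arbitrarily large $n$, then $\mon(H)\ge k/\lambda$.
\end{lemma}
\begin{proof}
Assign each pair of blocks to an edge that determines it. Consider a loopless graph on $[n]$, given by its adjacency bits. In a circuit for the lineage, replace the input of each tuple by the conjunction of the adjacency bits that it specifies for the pairs assigned to its edge. This adds $O(n^\lambda)$ gates, and the resulting circuit detects $k$-cliques. Now apply Proposition~\ref{prop:ab}.
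\end{proof}

\begin{lemma}
\label{lem:hard}
Let $w$ have infinite order. For every $\lambda>T$ and arbitrarily large $n$, the hypergraph $H_w$ has a $(cT,n)$-encoding with relations of size at most $n^\lambda$. Consequently $\mon(H_w)\ge c$.
\end{lemma}
\begin{proof}
Choose $0<\delta<1$ with $(T+\delta)/(1-\delta)<\lambda$ and apply Lemma~\ref{lem:linear}. Let $\F$ be a large finite field and $n=\lfloor|\F|^{(1-\delta)d}\rfloor$. Allot $T$ blocks to each of the $K$ outer edges and to each of the $4r$ centre edges. Map the remaining $T$ blocks injectively to a vector $x$ in the subspace of Lemma~\ref{lem:linear}(3).

We define every variable as a function of the blocks. The relation of an edge is then the set of all tuples that arise on it.

\emph{Hubs.}
If $\nu$ is the $i$-th node of class $\alpha$, let $y_{\alpha,i}$ consist of the values at $x$ of the one or three points of $\nu$. These maps have disjoint supports, and each has rank at least $\varepsilon_\alpha Td$. So we can choose the remaining $y_{\alpha,i}$ as linear maps of rank at most $\varepsilon_\alpha Td$ such that $(y_{\alpha,i})_i$ determines $x$. Put $o_{\alpha,i}=y_{\alpha,i}$. A link in $e_p$ takes the value $p(x)$. Every hub is now an injective function of $x$.

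\emph{Calibrators.}
Each calibrator variable holds a list of blocks. The variables $u_j$ and $u'_j$ hold $2^{-j}T$ blocks for $j\le J$. The variable $u_{J+1}$ holds $2^{-J}T$ blocks, and $u'_{J+1}$ holds none. The variables $z_j$ and $z'_j$ complete these numbers to $T$. All $t_i$ equal $t_0$.

Split the blocks of each centre edge over each of its exit pairs. Then work backwards. In a gate with index $j\ge2$, split the $T$ blocks of the two stage $j$ variables over the two stage $j-2$ variables. As a result, the terminal edges of any one terminal hold $T$ blocks each, and together they hold all blocks not allotted to outer edges.

\emph{Checkers.}
Divide the blocks of each terminal or outer edge into two halves. The four checkers of two edges read the four combinations of a half of the first with a half of the second.

Any two blocks now meet in an edge. Two outer blocks meet through the checkers between outer edges. Two non-outer blocks meet at terminal 0. An outer block in the group of $\tau$ meets every non-outer block at terminal $\tau$.

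There are no further solutions. Given a solution, read off all blocks from $X$, the centre edges and the outer edges. The variables $y_{\alpha,i}$ determine the $o_{\alpha,i}$ and the links within track edges. The exit pairs determine each calibrator, going backwards through track edges and gates. The checker variables are then determined within terminal and outer edges.

A track edge of precision $\varepsilon$ holds $(1-\varepsilon)T$ blocks and a linear function of $x$ of rank at most $(\varepsilon T+\delta)d$. Every other edge is a function of $T$ blocks. So every relation has size at most $|\F|^{(T+\delta)d}$, which is at most $n^\lambda$ when $\F$ is large. The last statement follows from Lemma~\ref{lem:enc} by letting $\lambda$ tend to $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a word $g$ in $\Gamma_0$, compute $H_w$ for $w=gtg^{-1}t^{-1}$. By Proposition~\ref{prop:upper} and Lemmas~\ref{lem:easy} and~\ref{lem:hard},
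\begin{align*}
g=1&\ \Rightarrow\ \mon(H_w)\le\entw(H_w)<c,\\
g\ne1&\ \Rightarrow\ \entw(H_w)\ge\mon(H_w)\ge c .
\end{align*}
The trivial words of $\Gamma_0$ form a recursively enumerable but undecidable set. So the non-trivial words are not recursively enumerable.
\end{proof}

It follows that Theorem~\ref{thm:two} cannot be extended to degree 3 by allowing infinitely many obstructions or by replacing dilutions with a better notion.

\begin{corollary}
Let $c$ and $\mu$ be as in Theorem~\ref{thm:main}, and let $\preceq$ be any decidable relation on hypergraphs. There is no recursively enumerable set $\mathcal F$ such that a degree 3 hypergraph $H$ has $\mu(H)\ge c$ if and only if $F\preceq H$ for some $F\in\mathcal F$.
\end{corollary}
\begin{proof}
Searching for $F\preceq H_w$ would enumerate the non-trivial words of $\Gamma_0$.
\end{proof}

\section{On Arbitrary Thresholds}
\label{sec:all}
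The constant in Theorem~\ref{thm:main} is large. Without a bound on the degree, it can be moved arbitrarily close to 1.

\begin{theorem}
\label{thm:all}
Let $a>1$ be rational and $\mu\in\{\mon,\entw\}$. It is undecidable whether a given hypergraph $H$ satisfies $\mu(H)<a$.
\end{theorem}
\begin{proof}
Choose an integer $t\ge c+2$ such that $s=at-c$ is an integer and $s\ge t$. Let $V=V(H_w)$ and let $Z$ be a set of $s$ new variables. The hypergraph $H'$ has the following edges, where $B$ ranges over subsets of $Z$:
\begin{itemize}
\item $B$, for $|B|=t$;
\item $e\cup B$, for $e\in E(H_w)$ and $|B|=t-1$;
\item $V\cup B$, for $|B|=t-c$.
\end{itemize}

Suppose that $w$ has infinite order. Extend the encodings of Lemma~\ref{lem:hard} by giving $T$ new blocks to each variable of $Z$. There are now $atT$ blocks, and any two meet in an edge $V\cup B$. These edges also exclude further solutions. All relations have size at most $n^{\lambda+(t-1)T}$. Letting $\lambda$ tend to $T$ in Lemma~\ref{lem:enc} gives $\mon(H')\ge a$.

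Suppose that $w=1$, and let $h$ attain $\entw(H')$. By submodularity, the average value of a $j$-element subset of $Z$ is at least $(j/s)\,h(Z)$. Taking $j=t$ shows that $h(Z)=\theta s/t$ for some $\theta\le1$. Conditioning on a subset of at least average value gives
\[
h(V\mid Z)\le1-\theta\,\frac{t-c}{t},\qquad h(e\mid Z)\le1-\theta\,\frac{t-1}{t}
\]
for all $e\in E(H_w)$.

The first inequality implies $h(V\cup Z)\le1+\theta(a-1)$. So if $\theta<1$, a single bag has value less than $a$. If $\theta=1$, the second inequality shows that $t\cdot h(\,\cdot\mid Z)$ is admissible for $H_w$. Take an optimal tree decomposition for this function and add $Z$ to every bag. By Lemma~\ref{lem:easy}, all bags have value less than $(s+c)/t=a$. In both cases $\entw(H')<a$, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion \& Outlook}
\label{sec:conc}
For the monotone exponent and for entropic width, dilutions give a complete theory of forbidden substructures at degree 2. At degree 3 no effective theory of this kind exists, even for one fixed exponent.

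Several questions remain. Our hubs have unbounded size, and we do not know whether a fixed threshold stays undecidable for bounded arity, in particular for graphs. It would be interesting to find the smallest undecidable threshold at degree 3, and to know whether the obstructions in Theorem~\ref{thm:two} can be computed from a rational $c$. Our reduction gives no computable gap between its two cases, so it does not exclude approximation of the exponents. Finally, we leave open whether Theorem~\ref{thm:main} has an analogue for unrestricted running time under an assumption such as $\mathsf{FPT}\ne\mathsf{W}[1]$.

\appendix
\section{Additional Details for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $N=\|D\|\ge2$. Fix one tree decomposition for each possible set of bags. A \emph{selector} picks one bag from each of these finitely many decompositions.

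For each selector, take a maximal set $C$ of solutions that are pairwise different on every selected bag. If $C\ne\emptyset$, the entropy function of the uniform distribution on $C$, divided by $\log N$, is admissible. Its value on every selected bag is $\log|C|/\log N$. Hence $|C|\le N^{\entw(H)}$.

For a bag $B$, let $R_B$ be the projection to $B$ of the union of all these sets $C$. Every solution $s$ has a decomposition such that $s[B]\in R_B$ for all its bags. Otherwise we could select a failing bag from each decomposition and add $s$ to the corresponding $C$.

Root each decomposition and create a gate for each bag $B$ and each $s\in R_B$. It is the conjunction of the inputs $s[e]$ for $e\subseteq B$ and, for each child bag, the disjunction of the gates of the child's tuples that agree with $s$. Tuples with the same restriction to the child bag share this disjunction. The lineage is the disjunction of all root gates of all decompositions. The total size is $O(N^{\entw(H)})$.
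\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lines}]
The Ahlswede--K\"orner lemma~\cite{MMRV,Kaced} gives, for any sets $A,B,C$, an almost entropic extension by a variable $z\in\cl(A\cup B)$ with $h(Q\mid z)=h(Q\mid C)$ for $Q\in\{A,B,A\cup B\}$. In our case $h(z)=3-2=1$ and $h(A,z)=h(B,z)=2$. Applying~\eqref{eq:meet} to $A\cup C$ and $B\cup C$ gives $h(C,z)\le3+3-4=2$.
\end{proof}

\section{Additional Details for Section~\ref{sec:two}}

\begin{proof}[Proof of Lemma~\ref{lem:dil}]
It suffices to treat a single dilution operation. From a database $D'$ for $H'$, build a database $D$ for $H$ as follows.
\begin{itemize}
\item If $v$ was deleted, give each edge $e\ni v$ the relation of $e\setminus\{v\}$, extended by a fixed value for $v$. An edge $\{v\}$ gets just this value.
\item If $e\subsetneq f$ was deleted, let $D_e$ be the projection of $D'_f$.
\item If merging on $v$ produced $f$, then for each $s\in D'_f$ and each $e\ni v$, put into $D_e$ the tuple that agrees with $s$ outside $v$ and has the value $s$ at $v$. If $f$ is empty, use the first case.
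\end{itemize}
All other relations are copied, so $\|D\|=O(\|D'\|)$. Substitute true for the inputs of the projection in the second case and of an edge $\{v\}$ in the first. For every other tuple, substitute the input of the tuple it came from. This turns the lineage on $D$ into the lineage on $D'$. Thus $\mon(H')\le\mon(H)$.

Next, extend an admissible function for $H'$ to $H$. A deleted vertex is made constant, and a merged vertex $v$ is made equivalent to the set $f$. The extension is admissible. A tree decomposition of $H$ yields one of $H'$ with the same bag values, by deleting $v$ or by replacing it with $f$, respectively. Replacement preserves connectedness because each vertex of $f$ shares a bag with $v$. Thus $\entw(H')\le\entw(H)$.

Finally, let $H$ have degree 2. Then $I(H)^d$ arises from $H$ by dropping the vertices of degree 1 and combining the vertices shared by any two edges into a single vertex. For the lineage, this amounts to projections and to intersections of relations on equal variable sets, which take $O(\|D\|)$ gates. For entropic width, an admissible function for $H$ induces one for $I(H)^d$. Take an optimal decomposition for it, expand the combined vertices, and attach each edge of $H$ as a leaf bag. The new leaves have value at most 1.
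\end{proof}

\end{document}
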